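# Stepsize Limits and Error Floors for Federated Normalized Averaging with Heterogeneous Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the convergence guarantee behind the wireless federated learning design of Zhu et al. can be improved. The algorithm is FedNova with exact local gradients, device-dependent update counts, $K$ devices drawn with replacement, a constant local stepsize $s\le 1/L$, and a constant server stepsize. The local losses are $L$-smooth and possibly nonconvex, their average is $\mu$-strongly convex, and their gradient dissimilarity has multiplicative constant $\beta_1$. We show that the stated guarantee is false and replace it with upper and lower bounds. The lower bounds assume that $\kappa=L/\mu\ge8$ and that no device holds more than a quarter of the data. Those on stepsizes also assume $\beta_1\ge4$.

For every such profile of weights and counts, we locate the local stepsize at which the mean update loses consistency, within a universal factor. When $sL(e_{\max}-1)\le1$, where $e_{\max}$ is the largest count, and $s$ is a constant factor below that threshold, the largest mean-square stable server stepsize has order $1/[L(1+\min\{\sqrt{\beta_1},\kappa\}/K)]$. The usual condition has $\beta_1$ in place of $\sqrt{\beta_1}$. In the same range, the full-participation error floor is set by the root mean square of the counts minus one. For convex local losses, this mean is restricted to the $1/\kappa$ fraction of the data with the largest counts.

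**Index Terms:** Federated learning, heterogeneous local updates, convergence analysis, lower bounds, latency minimization.

## I. Introduction

Federated learning (FL) lets edge devices train a common model while keeping their data. Over a wireless network, the training time depends on the duration of each round and on the number of rounds. Resource allocation controls the first quantity. The second is governed by the stepsizes that the learning algorithm can tolerate.

Computation heterogeneity leads devices to perform different numbers $e_n$ of local updates. FedNova [2] compensates by dividing each device's progress by its count. Its analysis requires a local stepsize of order at most $1/(L\sqrt{\beta_1}e_{\max})$ and has a drift term proportional to $e_{\max}^2$. Other methods rescale the local stepsizes [3], [4], or design device-specific horizons and weights [5], [6].

Statistical heterogeneity is better understood when all counts agree. Upper and lower bounds for convex local losses appear in [7]–[11], and partial participation is revisited in [12]. The fixed-point bias of quadratic models is studied in [13]. Wang [14] determines it exactly for strongly convex quadratic devices that share one update rule, and for a shared proximal rule beyond quadratics. Device-dependent rules are outside that result. When individual losses may be nonconvex, standard sampling analyses allow a server stepsize of order $1/[L(1+\beta_1/K)]$ [2], [15], [16].

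Zhu et al. [1] combine FedNova with probabilistic selection and bandwidth allocation. Their Theorem 1 claims a drift term linear in $e_{\max}$, which would be a substantial improvement over [2]. However, their inequality (34) bounds the squared norm of a sum by the sum of squared norms. Section VI shows that the theorem itself fails. This leaves open what their assumptions do permit.

We answer this question under the assumptions of [1]. Put $B=\min\{\sqrt{\beta_1},\kappa\}$, and let $\gamma$ be the server stepsize and $\beta_2$ the additive dissimilarity constant. Our lower bounds require $\kappa\ge8$ and data fractions at most $1/4$. Those on stepsizes and latency also require $\beta_1\ge4$. The contributions are as follows.

- **Local stepsize.** We define an explicit threshold $s_\star$. For $s\le s_\star/8$ and suitable $\gamma$, FedNova converges linearly up to an error floor. For $s>14s_\star$, its mean update can point away from the minimizer even when $\beta_2=0$.
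- **Server stepsize.** If also $sL(e_{\max}-1)\le1$, a stepsize of order $1/[L(1+B/K)]$ is stable. No choice of counts permits a larger order.
- **Error floor.** In the same range, the worst full-participation floor is $\Theta(\beta_2s^2L^2e_{\rm rms}^2/\mu)$, where $e_{\rm rms}$ is the weighted root mean square of $e_n-1$. For convex local losses it is $\Theta(\beta_2s^2Le_{\rm top}^2)$, where $e_{\rm top}$ uses only the top $1/\kappa$ of the data. For balanced profiles, we obtain the exact constant of the first floor as $sL$ and $\sqrt{\beta_1}/\kappa$ tend to zero.
- **Latency.** For $\beta_2=0$ and $\kappa\ge60$, one local update and $K=\lceil B\rceil$ minimize the worst-case latency of this algorithm within a universal factor.

Section II gives the model. Sections III and IV contain the upper and lower bounds, and Section V applies them to latency. Section VI presents the counterexample, and Section VII concludes.

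## II. System Model

### A. Heterogeneous Federated Learning Model

Device $n\in\{1,\dots,N\}$ holds a fraction $p_n>0$ of the data and has loss $F_n$. The server minimizes $F=\sum_np_nF_n$. We write $\theta^*$ for the minimizer and $f=F-F(\theta^*)$. For $a\in\mathbb R^N$ and a set $H$ of devices, let
$$\|a\|_{\mathbf p}^2=\sum_np_na_n^2,\qquad p(H)=\sum_{n\in H}p_n.$$

### B. Normalized Averaging with Probabilistic Selection

Fix integers $e_n\ge1$ and a local stepsize $0<s\le1/L$. Starting from $\theta_{n,0}=\theta$, device $n$ computes
$$\theta_{n,k+1}=\theta_{n,k}-s\nabla F_n(\theta_{n,k}),\qquad G_n(\theta)=\frac1{e_n}\sum_{k=0}^{e_n-1}\nabla F_n(\theta_{n,k}).$$
In each round, the server draws $n_1,\dots,n_K$ independently with probabilities $p_n$ and sets
$$\theta^{t+1}=\theta^t-\frac\gamma K\sum_{i=1}^KG_{n_i}(\theta^t).\tag{1}$$
The mean update direction is $\bar G=\sum_np_nG_n$. Full participation uses $\bar G$ itself and is denoted by $K=\infty$.

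We take $\gamma>0$ to be deterministic. In [1], $\gamma=s\sum_ip_{n_i}e_{n_i}$, and the proposed schedule is $e_n=1/p_n$ up to rounding and a cap. When these have no effect, $\gamma=Ks$.

### C. System Latency Model

Channels are fixed, and processors run at their maximum frequency. Device $n$ needs time $T_n^D$ to download the model and $T_n^l$ per local update. With bandwidth $w$, it uploads its $I$ bits in time
$$T_n^u(w)=\frac{I}{w\log_2(1+\chi_n/w)},$$
where $\chi_n>0$ is its received power divided by the noise density. The optimal round latency of [1], for a selected set $S$ and total bandwidth $W$, is
$$T(S)=\min_{\sum_{n\in S}w_n\le W}\ \max_{n\in S}\ \{T_n^D+e_nT_n^l+T_n^u(w_n)\}.$$
Let $\bar T(K,\mathbf e)$ be its expectation over the $K$ draws.

## III. Convergence Analysis

An *instance* is a family of losses satisfying the three assumptions of [1].

**Assumption 1.** Each $\nabla F_n$ is $L$-Lipschitz.

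**Assumption 2.** The average $F$ is $\mu$-strongly convex.

**Assumption 3.** For given $\beta_1\ge1$, $\beta_2\ge0$ and every $\theta$,
$$\sum_np_n\|\nabla F_n(\theta)\|^2\le\beta_2+\beta_1\|\nabla F(\theta)\|^2.$$

Define
$$d_n(s)=\frac1{e_n}\sum_{k=0}^{e_n-1}\big[(1+sL)^k-1\big],\qquad D=\|d\|_{\mathbf p}^2,\qquad A=1+\max_nd_n.$$
The local stepsize limit is determined by
$$\Delta(s)=\max_{v\in V}\sum_np_nd_n(s)v_n,\qquad V=\{v:\ 0\le v_n\le\kappa,\ \|v\|_{\mathbf p}^2\le\beta_1\}.$$
Let $s_\star$ solve $\Delta(s_\star)=1$, with $s_\star=\infty$ if every $e_n=1$.

Each $d_n$ is a polynomial in $s$ with nonnegative coefficients and no constant term. Also, $\|v\|_{\mathbf p}\le B$ on $V$. Hence
$$\Delta(cs)\ge c\Delta(s)\quad(c\ge1),\qquad \Delta\le B\sqrt D.\tag{2}$$

Put $z_n=sL(e_n-1)$ and $e_{\rm rms}=\|\mathbf e-\mathbf 1\|_{\mathbf p}$. Bernoulli's inequality gives $d_n\ge z_n/2$. Under the condition
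$$sL(e_{\max}-1)\le1,\tag{3}$$
the bound $\exp(x)-1\le2x$ on $[0,1]$ gives $d_n\le z_n$. In that case $A\le2$ and $D\le s^2L^2e_{\rm rms}^2$.

**Lemma 1.** *For every $\theta$, $\|G_n(\theta)-\nabla F_n(\theta)\|\le d_n\|\nabla F_n(\theta)\|$.*

*Proof.* Successive local gradients satisfy $\|g_{k+1}-g_k\|\le sL\|g_k\|$. Induction gives $\|g_k-g_0\|\le[(1+sL)^k-1]\|g_0\|$. Average over $k$. ∎

The gain from $\beta_1$ to $\sqrt{\beta_1}$ comes from applying Assumption 3 at a proximal point. Consider the Moreau envelope
$$M(\theta)=\min_y\Big\{f(y)+\frac L{2B}\|y-\theta\|^2\Big\}.$$
It is $(L/B)$-smooth, and the minimizing $y$ satisfies
$$u:=\nabla M(\theta)=\nabla F(y)=\frac LB(\theta-y).$$
Its use as a potential function follows Davis and Drusvyatskiy [17]. With our choice of parameter, the smoothness bound improves by a factor $B$, while $u$ still controls all local gradients.

**Lemma 2.** *For every $\theta$, there are $v\in V$ and $w\ge0$ with $\|w\|_{\mathbf p}\le2\sqrt{\beta_2}$ such that*
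$$\|\nabla F_n(\theta)\|\le2\|u\|v_n+w_n\quad\text{for all }n.$$

*Proof.* Let $c_n=\|\nabla F_n(y)\|$ and $c_n^*=\|\nabla F_n(\theta^*)\|$, so that $\|c^*\|_{\mathbf p}\le\sqrt{\beta_2}$. If $u=0$, then $\theta=\theta^*$ and we take $w=c^*$.

Otherwise, Assumption 3 lets us write $c=c'+c''$, where both terms are nonnegative multiples of $c$, with $\|c'\|_{\mathbf p}\le\sqrt{\beta_1}\|u\|$ and $\|c''\|_{\mathbf p}\le\sqrt{\beta_2}$. Since $\|y-\theta^*\|\le\|u\|/\mu$, we have $c_n'\le c_n\le c_n^*+\kappa\|u\|$. Thus $v_n'=\min\{c_n'/\|u\|,\kappa\}$ defines a point of $V$ with $c_n'\le\|u\|v_n'+c_n^*$.

Finally, $\|\nabla F_n(\theta)\|\le c_n+B\|u\|$. The set $V$ is convex and contains $B\mathbf 1$. Take $v=(v'+B\mathbf 1)/2$ and $w=c''+c^*$. ∎

Set $\rho=1-\gamma\mu/4$. Let $\mathcal E_T$ be the average of $\mathbb Ef(\theta^t)$ over $0\le t<T$, with weights proportional to $\rho^{T-1-t}$. By convexity, it bounds the expected gap of the model averaged with the same weights.

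**Theorem 1.** *Suppose that $s\le s_\star/8$ and $\gamma L(1+A^2B/K)\le1/32$. With $\delta=\beta_2(4D/\mu+\gamma A^2/K)$, every instance satisfies*
$$\mathcal E_T\le\frac{2\rho^T}{1-\rho^T}f(\theta^0)+40\delta,\qquad \frac\mu2\mathbb E\|\theta^T-\theta^*\|^2\le4\rho^Tf(\theta^0)+80\delta.$$

*Proof.* See Appendix A. ∎

For convex local losses, the relevant statistic is the conditional value at risk [18] of the squared counts,
$$e_{\rm top}^2=\max\Big\{\sum_np_n(e_n-1)^2v_n:\ 0\le v_n\le\kappa,\ \sum_np_nv_n=1\Big\}.$$
It satisfies $e_{\rm rms}\le e_{\rm top}\le\min\{e_{\max}-1,\sqrt\kappa\,e_{\rm rms}\}$.

**Theorem 2.** *If every $F_n$ is convex, $sLe_{\rm top}\le1/8$, and $\gamma L\le1/32$, then*
$$\mathcal E_T\le\frac{\rho^T}{1-\rho^T}f(\theta^0)+\beta_2\Big(16s^2Le_{\rm top}^2+\frac{4\gamma}K\Big).$$

*Proof.* See Appendix B. ∎

**Remark 1.** The bounds on $d_n$ give
$$Ls_\star\ge\min\Big\{\frac1{e_{\max}-1},\frac1{Be_{\rm rms}}\Big\}.$$
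This can exceed the stepsize order in [2] by a factor $\sqrt{\beta_1}$. If all counts equal $e\ge2$, then $\Delta=Bd_1$, and
$$\frac1{BL(e-1)}\le s_\star\le\frac2{BL(e-1)}.\tag{4}$$

**Remark 2.** Condition (3) removes at most a logarithmic factor from the range $s\le s_\star$. In that range $d_n\le1/p_n$. The arithmetic–geometric mean inequality and $sL\le1$ give $1+d_n\ge2^{z_n/2}$. Hence $z_n\le2\log_2(1+1/p_n)$.

## IV. Lower Bounds

All constructions are one-dimensional. They apply to arbitrary prescribed weights and counts, subject to the following assumption, which holds throughout this section.

**Assumption 4.** We have $\kappa\ge8$ and $p_n\le1/4$ for all $n$.

Some restriction on the weights is needed, since a single device has no data heterogeneity.

An instance *diverges* if $\mathbb Ef(\theta^t)$ grows exponentially from every $\theta^0\ne\theta^*$. It *stalls at level $h>0$* if some $\theta_0>\theta^*$ satisfies $\bar G(\theta_0)\le0$ and $f(\theta_0)\ge h$.

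**Lemma 3.** *Suppose that an instance stalls at level $h$, and let $\gamma>0$.*

*(a) Under full participation, some trajectory has $f(\theta^t)\ge h$ for all $t$.*

*(b) For any $K$, a bound $\mathbb Ef(\theta^1)\le\rho'f(\theta^0)+\delta'$ with $\rho'<1$, valid for all $\theta^0$, must have $\delta'/(1-\rho')\ge h$.*

*Proof.* The function $f$ is increasing on $[\theta_0,\infty)$. If the continuous function $\bar G$ has a zero there, start at that zero. Otherwise $\bar G<0$ on this half-line, and the trajectory from $\theta_0$ increases. This proves (a). For (b), start at $\theta_0$. Then $\mathbb E\theta^1\ge\theta_0$, so Jensen's inequality gives $\mathbb Ef(\theta^1)\ge f(\theta_0)$. ∎

Part (b) covers every bound of the form stated in [1, Theorem 1].

### A. Local Stepsize

**Theorem 3.** *Let $\beta_1\ge4$ and $\beta_2=0$.*

*(a) If $s>14s_\star$, some instance stalls at a positive level.*

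*(b) Let $J$ be the number of distinct counts and $\Gamma=\min\{J,\,2+\sqrt{\ln\kappa}\}$. If $s>28\Gamma s_\star$, some quadratic instance diverges for every $K$ and every $\gamma>0$.*

*Proof.* See Appendix C. ∎

### B. Server Stepsize

**Theorem 4.** *Let $\beta_1\ge4$ and $\beta_2=0$. If $\gamma L>30$ or $\gamma LB>66K$, then for any counts and any $s\le1/L$, some quadratic instance diverges.*

*Proof.* See Appendix C. ∎

**Remark 3.** Under (3) and $s\le s_\star/8$, Theorems 1 and 4 identify the server limit as $\Theta(1/[L(1+B/K)])$. Thus order $B$ draws are necessary and sufficient to support $\gamma$ of order $1/L$. The branch $B=\kappa$ corresponds to the familiar stepsize $\mu/L^2$ for sums of nonconvex functions [19]. To our knowledge, the branch $B=\sqrt{\beta_1}$ is new.

### C. Error Floors

**Theorem 5.** *Let $\beta_1\ge1$, $\beta_2>0$ and $e_{\max}\ge2$, and suppose that (3) holds.*

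*(a) Some instance stalls at level $\beta_2s^2L^2e_{\rm rms}^2/(3584\mu)$.*

*(b) Some instance with $\mu$-strongly convex local losses stalls at level $\beta_2s^2Le_{\rm top}^2/2048$.*

*(c) If $\gamma\le1/L$, some instance with $\mu$-strongly convex local losses and some starting point satisfy $\liminf_t\mathbb Ef(\theta^t)\ge\gamma\beta_2/(16K)$.*

*Proof.* See Appendix D. ∎

### D. Exact Constants

Fix $\gamma\le1/L$ and full participation. Let $\mathcal F$ be the supremum of $\limsup_tf(\theta^t)$ over all instances and starting points. Define
$$\Psi(x)=\frac{\beta_2x}{2\mu(1-\beta_1x)}\quad\text{if }\beta_1x<1,\qquad\Psi(x)=\infty\quad\text{otherwise}.$$
Call the profile *balanced* if there are signs $\omega_n=\pm1$ with $\sum_np_n\omega_n=\sum_np_n\omega_ne_n=0$. This holds, for example, when the devices form pairs with equal weights and counts.

**Theorem 6.** *We always have $\mathcal F\le\Psi(D)$. For every balanced profile with $e_{\max}\ge2$ and every $\epsilon\in(0,1)$, there is $\xi>0$, depending only on the profile and $\epsilon$, such that*
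$$\Psi\big((1-\epsilon)D\big)\le\mathcal F\le\Psi(D)$$
*whenever $sL\le\xi$ and $\sqrt{\beta_1}\le\xi\kappa$.*

*Proof.* See Appendix E. ∎

**Remark 4.** As $sL\to0$, we have $D\sim s^2L^2e_{\rm rms}^2/4$. For a fixed balanced profile, let $\beta_1\to\infty$ and $\kappa/\sqrt{\beta_1}\to\infty$. The worst-case floor then first becomes infinite at
$$s=\frac{2+o(1)}{L\sqrt{\beta_1}\,e_{\rm rms}}.$$

## V. System Latency Minimization

Zhu et al. fix the counts and $K$ before allocating resources, because both affect convergence. The preceding bounds allow a joint worst-case choice when $\beta_2=0$. Define
$$\mathcal R=\inf_{\text{instances},\,\theta^0}\ \liminf_{t\to\infty}\Big(-\frac1t\ln\mathbb Ef(\theta^t)\Big),\qquad\mathcal L=\frac{\bar T(K,\mathbf e)}{\mathcal R},$$
with $\mathcal L=\infty$ if $\mathcal R\le0$. Thus $\mathcal L$ is the asymptotic expected latency per unit decrease of the logarithm of the expected gap.

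**Corollary 1.** *Let $\beta_2=0$, $\beta_1\ge4$, $\kappa\ge60$, and $p_n\le1/4$ for all $n$.*

*(a) Over all finite $K$, all counts, all $s\le1/L$ and all $\gamma$,*
$$\frac{\kappa}{384}\,\bar T(\lceil B\rceil,\mathbf 1)\le\inf\mathcal L\le256\,\kappa\,\bar T(\lceil B\rceil,\mathbf 1).$$
*The upper bound is achieved with $e_n=1$, $K=\lceil B\rceil$ and $\gamma=1/(64L)$.*

*(b) Let $p_n=1/N$ and $K\le N$. With the choices $e_n=N$ and $\gamma=Ks$ of [1], the best $s\le1/L$ gives $1/\mathcal R=\Theta(\kappa BN/K)$.*

*Proof.* If $\mathcal R>0$, Theorem 4 gives $\gamma\mu\le1/2$ and $\gamma L(1+B/K)\le96$. The instance $F_n=\mu\theta^2/2$ has $|\theta^t|\ge(1-\gamma\mu)^t|\theta^0|$. Therefore
$$\mathcal R\le4\gamma\mu\le\frac{384}{\kappa(1+B/K)}.\tag{5}$$

The latency $T$ is monotone in the set and in the counts. It is also subadditive. To see this, scale optimal allocations for $S$ and $S'$ by $\vartheta=T(S)/(T(S)+T(S'))$ and $1-\vartheta$, and use $T_n^u(\vartheta w)\le T_n^u(w)/\vartheta$. Splitting the draws into blocks of size at most $K$ now gives
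$$\bar T(\lceil B\rceil,\mathbf 1)\le\lceil B/K\rceil\,\bar T(K,\mathbf 1)\le(1+B/K)\,\bar T(K,\mathbf e).$$
With (5), this proves the lower bound in (a). Theorem 1 gives $\mathcal R\ge\gamma\mu/4$, which proves the upper bound.

For (b), Theorem 3(b) and (4) force $s\le56/[BL(N-1)]$, while (5) gives $\mathcal R\le4Ks\mu$. Conversely, $s=1/(48BLN)$ satisfies Theorem 1, since $A\le2$, $B\ge2$ and $N\ge4$. It gives $\mathcal R\ge Ks\mu/4$. ∎

This is a worst-case statement. Additional local updates may still help under stronger similarity assumptions.

## VI. Numerical Example

Take $N=200$, $p_n=1/200$, $e_n=200$, $K=2$ and $s=1/100$. These counts follow the schedule of [1] with a cap of at least 200. Let $F_n=\theta^2/2$ on 150 devices and $F_n=-\theta^2/2$ on the other 50. Assumptions 1–3 hold with $L=1$, $\mu=1/2$, $\beta_1=4$ and $\beta_2=0$.

The stepsize condition in [1, Theorem 1] reads $s<\min\{1,4,1/60,1/84\}$, so it is satisfied. That theorem predicts $\mathbb Ef(\theta^t)\le0.9975^tf(\theta^0)$. In fact, each round multiplies $\mathbb E\theta^t$ by
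$$1+\frac1{100}\Big(\frac34(0.99)^{200}+\frac14(1.01)^{200}-1\Big)>1.009,$$
so the expected gap diverges.

Convexity of the local losses does not repair the statement. Fix $L=1$, $\kappa\ge8$, $K$, $\beta_1$ and $\beta_2>0$, and take $e_n=1/p_n=N$ and $s=1/N$. For large $N$, the stepsize condition of [1] holds and the claimed floor is $O(1/N)$. Theorem 5(b) and Lemma 3(b) require a floor of at least $\beta_2(1-1/N)^2/2048$.

Neither example concerns the single-round bandwidth allocation of [1].

## VII. Conclusion

We bounded the stepsize limits and error floors of constant-stepsize FedNova under the assumptions of Zhu et al. Their claimed dependence on the update counts is unattainable. Their server stepsize, on the other hand, can be enlarged by replacing $\beta_1$ with $\min\{\sqrt{\beta_1},\kappa\}$. Under the conditions of Remark 3, this order is optimal.

Three gaps remain for finite $K$. The divergence threshold has the factor $\Gamma$. The server condition has the factor $A^2$ outside (3). The drift floors are proved necessary for one-round guarantees, and for long-run error only under full participation.

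## Appendix

We use standard facts about convex $L$-smooth functions [20]. Their gradients are $1/L$-cocoercive, a squared gradient difference is at most $2L$ times the Bregman divergence, and a gradient step of size at most $1/L$ does not increase the gradient norm.

In Appendices A and B, expectations are conditional on the current model $\theta$. We write $x=\theta-\theta^*$, $g=\nabla F(\theta)$ and $b=\bar G(\theta)-g$. A superscript $+$ denotes the next round.

### A. Proof of Theorem 1

Let $\sigma^2$ be the variance of the sampled average in (1). Lemmas 1 and 2 give
$$\|b\|^2\le8\Delta^2\|u\|^2+8D\beta_2,\qquad\sigma^2\le\frac{8A^2}K\big(B^2\|u\|^2+\beta_2\big).\tag{6}$$
By (2), $\Delta\le1/8$.

We first bound the change in $M$. Put $r=g-u$. Cocoercivity between $\theta$ and $y$ gives $\langle u,g\rangle\ge\|u\|^2+\|r\|^2/B$. By smoothness of $M$ and $-\langle u,b\rangle\le\|u\|^2/4+\|b\|^2$,
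$$\frac{\mathbb EM^+-M}\gamma\le-\frac34\|u\|^2-\frac{\|r\|^2}B+\|b\|^2+\frac{\gamma L}{2B}\big(3\|u\|^2+3\|r\|^2+3\|b\|^2+\sigma^2\big).$$
The total coefficient of $\|r\|^2$ is negative, and that of $\|b\|^2$ is at most 2. Moreover,
$$\frac{3\gamma L}{2B}+\frac{4\gamma LA^2B}K\le\frac18.$$
Substituting (6) yields
$$\mathbb EM^+\le M-\frac{3\gamma}8\|u\|^2+\gamma\beta_2\Big(16D+\frac{4\gamma LA^2}{BK}\Big).\tag{7}$$

Next we bound the change in distance, using
$$\langle x,g\rangle\ge f+\frac\mu2\|x\|^2,\qquad-\langle x,b\rangle\le\frac\mu4\|x\|^2+\frac{\|b\|^2}\mu,\qquad\frac\gamma2\|g+b\|^2\le\frac f2+\frac{\|b\|^2}\mu.$$
The last inequality follows from $\|g\|^2\le2Lf$ and $\gamma L\le1/32$. With (6), these give
$$\tfrac12\mathbb E\|x^+\|^2\le\tfrac12\|x\|^2-\frac\gamma2f-\frac{\gamma\mu}4\|x\|^2+\gamma c_1\|u\|^2+\gamma c_2\beta_2,\tag{8}$$
where
$$c_1=\frac{16\Delta^2}\mu+\frac{4\gamma A^2B^2}K,\qquad c_2=\frac{16D}\mu+\frac{4\gamma A^2}K.$$
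The stepsize conditions and $B\le\kappa$ imply $c_1\le3/(8\mu)$. By (2), $c_1\le B^2c_2$. Hence
$$8c_1\Big(16D+\frac{4\gamma LA^2}{BK}\Big)\le3c_2+c_2.$$
Also, $M=f(y)+B\|u\|^2/(2L)\le\|u\|^2/\mu$.

Let $\Phi=\frac12\|x\|^2+8c_1M$. Adding $8c_1$ times (7) to (8), and using $c_2\beta_2=4\delta$, we obtain
$$\mathbb E\Phi^+\le\rho\Phi-\frac\gamma2f+20\gamma\delta.$$
Since $M\le f$, we have $\frac12\|x\|^2\le\Phi\le4f/\mu$. Iterating, with $\sum_{t<T}\rho^t=4(1-\rho^T)/(\gamma\mu)$, proves both claims. ∎

### B. Proof of Theorem 2

Put $Z=s^2L^2e_{\rm top}^2$. Order the devices by decreasing $z_n$, and let $j$ be the first index with $\sum_{n\le j}p_n\ge1/\kappa$. Then
$$Z=\kappa\sum_{n<j}p_nz_n^2+\Big(1-\kappa\sum_{n<j}p_n\Big)z_j^2.\tag{9}$$
In particular, $z_j^2\le Z$ and $\sum_{n<j}p_nz_n^2\le Z/\kappa$. Recall also that $\|z\|_{\mathbf p}^2\le Z$.

Let $a_n=\|\nabla F_n(\theta)\|$. Local gradient norms do not increase, so
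$$\|G_n\|\le a_n,\qquad\|\theta_{n,k}-\theta\|\le ksa_n,\qquad\|G_n-\nabla F_n(\theta)\|\le z_na_n/2.$$
For $n<j$, use the last bound and convexity at $\theta$. For $n\ge j$, use the perturbed convexity inequality, as in [7]:
$$\langle\nabla F_n(\theta_{n,k}),x\rangle\ge F_n(\theta)-F_n(\theta^*)-\frac L2\|\theta_{n,k}-\theta\|^2.$$
Summing over devices gives
$$\langle\bar G,x\rangle\ge f-\frac Z{2L}\|a\|_{\mathbf p}^2-\frac12\sqrt{Z/\kappa}\,\|a\|_{\mathbf p}\|x\|\ge\frac34f-\frac ZL\|a\|_{\mathbf p}^2.$$
The second step uses Young's inequality and $\mu\|x\|^2/8\le f/4$.

The sampled average has second moment at most $4Lf+(Z/2+1/K)\|a\|_{\mathbf p}^2$. Convexity and Assumption 3 at $\theta^*$ give $\|a\|_{\mathbf p}^2\le2\beta_2+4Lf$. Therefore
$$\tfrac12\mathbb E\|x^+\|^2\le\tfrac12\|x\|^2-\gamma\Big(\frac34-2\gamma L\Big)f+\gamma\Big(\frac{2Z}L+\frac\gamma{2K}\Big)(2\beta_2+4Lf).$$
Since $Z\le1/64$ and $\gamma L\le1/32$, the coefficient of $f$ is at most $-\gamma/2$. Using $f\ge\mu\|x\|^2/2$, we get
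$$\tfrac12\mathbb E\|x^+\|^2\le\frac\rho2\|x\|^2-\frac\gamma4f+\gamma\beta_2\Big(\frac{4Z}L+\frac\gamma K\Big).$$
Iteration proves the claim. ∎

### C. Proofs of Theorems 3 and 4

Starting from singletons, merge sets of devices as long as the merged weight is at most $1/4$. Any two of the resulting *groups* have total weight above $1/4$, so there are at most seven groups.

For a nonempty set $H$ with $\pi=p(H)\le1/4$ and for $v\in V$, define
$$\alpha_n=-\frac{v_n}2\quad(n\in H),\qquad\alpha_n=\frac{1+\frac12\sum_{i\in H}p_iv_i}{1-\pi}\quad(n\notin H).$$
Since $\sum_Hp_iv_i\le\sqrt{\beta_1}/2$ and $\beta_1\ge4$,
$$\sum_np_n\alpha_n=1,\qquad\|\alpha\|_{\mathbf p}^2\le\frac{\beta_1}4+\frac43\Big(1+\frac{\sqrt{\beta_1}}4\Big)^2\le\beta_1.\tag{10}$$
If $\nu\ge2$ and $v_n\le\nu$ on $H$, then $|\alpha_n|\le\nu$ for all $n$, because $\frac43(1+\nu/8)\le\nu$.

*Proof of Theorem 3(a).* Let $v$ attain $\Delta(s)$, which exceeds 14 by (2). Choose a group $H$ with $\sum_Hp_nd_nv_n>2$. Set $h_n=-L$ on $H$ and $h_n=L$ elsewhere, and define
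$$F_n'(\theta)=\mu\alpha_n\min\{\theta,1\}+h_n\max\{\theta-1,0\}.$$
Every slope has magnitude at most $L$. The slopes of $F'$ are $\mu$ and $\bar h=L(1-2\pi)\ge L/2$, so Assumption 2 holds and $\theta^*=0$. We have $\|h\|_{\mathbf p}=L\le\sqrt{\beta_1}\,\bar h$. With (10) and the triangle inequality, this gives Assumption 3 with $\beta_2=0$.

Start at $\theta=1$. A device in $H$ stays in $[1,\infty)$, where each step multiplies its gradient by $1+sL$. Thus $G_n(1)=(1+d_n)F_n'(1)$. Every other loss is convex and has $F_n'(1)>0$, so $G_n(1)\le F_n'(1)$. Consequently,
$$\bar G(1)\le\mu-\frac\mu2\sum_Hp_nd_nv_n<0.$$
The instance stalls at level $\mu/2$. ∎

*Proof of Theorem 3(b).* Put $\nu_H=\min\{\kappa,\sqrt{\beta_1/\pi}\}\ge4$. For $2\le\nu\le\nu_H$, take $v=\nu\mathbf 1_H$ and
$$F_n(\theta)=\frac{L\alpha_n}{2\nu}\theta^2.\tag{11}$$
By (10), this is an instance with $\beta_2=0$. Its updates are $G_n=\lambda_n\theta$, where $\lambda_n=-\frac L2(1+d_n(s/2))$ on $H$ and $0\le\lambda_n\le L\alpha_n/\nu$ elsewhere. Hence
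$$\Lambda:=\sum_np_n\lambda_n\le\frac L\nu-\frac L2\sum_Hp_nd_n(s/2).$$
Since $\mathbb E\theta^t=(1-\gamma\Lambda)^t\theta^0$, one of these instances diverges for all $K$ and $\gamma$ unless
$$\sum_Hp_nd_n(s/2)\le\frac2{\nu_H}\quad\text{whenever }0<p(H)\le\frac14.\tag{12}$$

Assume (12), and now let $v$ attain $\Delta(s/2)$. By weighted averaging, we may take $v$ constant on each class of devices with equal counts. Fix a group $H$. On a class $C$ that meets $H$, the value of $v$ is at most $\nu_{H\cap C}$. Thus $\sum_Hp_nd_n(s/2)v_n\le2J$.

Alternatively, apply (12) to the sets $H_y=\{n\in H:v_n>y\}$. This gives
$$\sum_Hp_nd_n(s/2)v_n\le2\int_0^\kappa\Big(\frac1\kappa+\sqrt{p(H_y)/\beta_1}\Big)dy\le2\big(2+\sqrt{\ln\kappa}\big).$$
On $[1,\kappa]$ we used Cauchy–Schwarz and $\int_0^\infty y\,p(H_y)\,dy\le\beta_1/2$.

Summing over the groups gives $\Delta(s/2)\le14\Gamma$. By (2), this contradicts $s>28\Gamma s_\star$. ∎

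*Proof of Theorem 4.* We may assume (12), since otherwise some instance already diverges. Sum (12) over the groups, using $\nu_H\ge4$ and $d_n(s/2)\ge z_n/4$. This gives $\sum_np_nz_n\le14$.

Suppose that $\gamma L>30$, and take $F_n=L\theta^2/2$ for all $n$. Since $(1-sL)^{e_n-1}(1+z_n)\le1$,
$$\lambda_n=\frac{1-(1-sL)^{e_n}}{se_n}\ge\frac L{1+z_n}.$$
Jensen's inequality gives $\Lambda\ge L/15$. Thus $\gamma\Lambda>2$, and the instance diverges.

Suppose instead that $\gamma LB>66K$. Use (11) with $\nu=B$ and the heaviest group, so that $1/7\le\pi\le1/4$. Then $\Lambda\le L/B$, and the weighted variance of the $\lambda_n$ is at least $\pi(1-\pi)L^2/4\ge L^2/33$. Each round therefore multiplies $\mathbb E(\theta^t)^2$ by at least
$$1-\frac{2\gamma L}B+\frac{\gamma^2L^2}{33K}>1.\qquad∎$$

### D. Proof of Theorem 5

In each construction, the weighted variance of the $F_n'$ is at most $\beta_2$ everywhere. Assumption 3 therefore holds with $\beta_1=1$. Write $[x]_a^c$ for the projection of $x$ onto $[a,c]$. For a set $H$, put
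$$\pi=p(H),\qquad Y=\|z\mathbf 1_H\|_{\mathbf p},\qquad b=\sqrt{\beta_2}\,Y/16.$$

*(a)* Choose a group with $Y^2\ge\|z\|_{\mathbf p}^2/7$. By (3), $Y\le1/2$. For $n\in H$, let $a_n=\sqrt{\beta_2}\,z_n/(4Y)$ and $\phi_n(\theta)=[a_n+L\theta]_{a_n}^{3a_n}$. Define
$$F_n'=\mu\theta-\phi_n\quad(n\in H),\qquad F_n'=\mu\theta+\frac{b+\sum_Hp_i\phi_i}{1-\pi}\quad(n\notin H).$$
All losses are $L$-smooth, and $F'=\mu\theta+b$. The deviations $F_n'-F'$ have mean zero and are equal outside $H$. Their variance is therefore at most
$$\frac1{1-\pi}\sum_Hp_n(\phi_n+b)^2\le\frac43\Big(\frac34\sqrt{\beta_2}+\frac b2\Big)^2\le\beta_2.$$

Start at zero and put $\ell=L-\mu$. For $n\in H$ and $k<e_n$, induction and (3) give
$$0\le\theta_{n,k}=\frac{a_n}\ell\big[(1+s\ell)^k-1\big]\le\frac{2a_n}L,$$
so the projection is inactive. Hence $G_n(0)\le-a_n(1+z_n/4)$. The other losses are convex, and $G_n(0)\le F_n'(0)$. It follows that
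$$\bar G(0)\le b-\frac14\sum_Hp_nz_na_n=0.$$
Finally, $\theta^*<0$ and $f(0)=b^2/(2\mu)\ge\beta_2\|z\|_{\mathbf p}^2/(3584\mu)$.

*(b)* Use $Z$ and $j$ from (9). There is a set $H$ with $\pi\le1/4$ and
$$Y^2\ge\frac Z2\max\{\pi,1/\kappa\}.\tag{13}$$
If $p_j\le1/\kappa$, take $H=\{1,\dots,j\}$. Otherwise, one of the two terms in (9) is at least $Z/2$, and we take $\{1,\dots,j-1\}$ or $\{j\}$ accordingly.

Set $a_n=\sqrt{\beta_2}\,z_n/(2Y)$ on $H$ and $c=(\sum_Hp_na_n-b)/(1-\pi)$. Since $b=\frac18\sum_Hp_nz_na_n$, we have $0\le c\le\sqrt{\pi\beta_2}/(2(1-\pi))$. Define
$$F_n'=\mu\theta+[a_n+(L-\mu)\theta]_0^{a_n}\quad(n\in H),\qquad F_n'=\mu\theta-c\quad(n\notin H).$$
All slopes lie in $[\mu,L]$. The variance is at most $\beta_2/4+(1-\pi)c^2\le\beta_2$, and $F'(0)=b>0$.

From zero, a device in $H$ stays in $[-a_n/L,0]$. Its gradients are $a_n(1-sL)^k\le a_n(1-ksL/2)$ for $k<e_n$, so $G_n(0)\le a_n(1-z_n/4)$. Outside $H$, we have $G_n(0)\le-c+cz_n/(2\kappa)$. By Cauchy–Schwarz, (13) and $\kappa\ge8$,
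$$\frac c{2\kappa}\sum_{n\notin H}p_nz_n\le\frac{\sqrt{\pi Z\beta_2}}{4\kappa\sqrt{1-\pi}}\le b.$$
Thus $\bar G(0)\le b-2b+b=0$. Since $F$ is $(\mu+\pi L)$-smooth, (13) gives
$$f(0)\ge\frac{b^2}{2(\mu+\pi L)}\ge\frac{\beta_2Z}{2048L}.$$

*(c)* Take $F_n'=\mu\theta+c_n$, where the $c_n$ have weighted mean zero and variance $\beta_2$. Then $G_n=q_n(\mu\theta+c_n)$ with $q_n\in[1/2,1]$. Write $\bar G=\Lambda(\theta-\theta_\infty)$, where $0<\Lambda\le\mu$.

The sampled average has second moment at least $K^{-1}\sum_np_nG_n^2\ge\beta_2/(4K)$. Start at $\theta_\infty$ and put $y_t=\theta^t-\theta_\infty$. Then $\mathbb Ey_t=0$ and
$$\mathbb Ey_{t+1}^2\ge(1-2\gamma\mu)\,\mathbb Ey_t^2+\frac{\gamma^2\beta_2}{4K}.$$
The claim follows from $\mathbb Ef(\theta^t)\ge\mu\,\mathbb Ey_t^2/2$. ∎

### E. Proof of Theorem 6

For $\gamma\le1/L$, smoothness gives
$$f(\theta-\gamma\bar G)\le f(\theta)-\frac\gamma2\|\nabla F\|^2+\frac\gamma2\|\bar G-\nabla F\|^2.$$
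By Lemma 1 and Cauchy–Schwarz, the last squared norm is at most $D(\beta_2+\beta_1\|\nabla F\|^2)$. If $\beta_1D<1$, then
$$f(\theta^{t+1})\le\big[1-\gamma\mu(1-\beta_1D)\big]f(\theta^t)+\frac{\gamma\beta_2D}2,$$
which proves the upper bound.

For the lower bound, by Lemma 3 it suffices to stall at level $b^2/(2\mu)$ for every $b>0$ satisfying
$$b^2\le(1-\epsilon)D(\beta_2+\beta_1b^2).\tag{14}$$
Fix $\eta\in(0,1)$ with $(1-\eta)^2>\sqrt{1-\epsilon}$. Below, $\xi$ is sufficiently small, and implied constants depend only on the profile. Define
$$c_n=\frac{e_n-1}{e_{\rm rms}},\qquad R(\theta)=\sqrt{\beta_2+(\beta_1-1)\mu^2\theta^2},\qquad\theta_0=\frac b\mu,\qquad R_0=R(\theta_0).$$
The function $R$ is $\xi L$-Lipschitz, and $\mu\le\xi L$. Since $\sqrt D=(1+O(\xi))\|z\|_{\mathbf p}/2$, inequality (14) gives $R_0>0$ and
$$b\le\big(\sqrt{1-\epsilon}+O(\xi)\big)\frac{\|z\|_{\mathbf p}}2R_0.\tag{15}$$

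Put $\varrho=\eta R_0/(2L)$. Let $\psi$ be the odd continuous function that equals $y$ on $[0,\varrho]$, equals $2\varrho-y$ on $[\varrho,2\varrho]$, and vanishes beyond. Set
$$F_n'(\theta)=\mu\theta+(1-\eta)\,\omega_n\big[c_nR(\theta)+L\psi(\theta-\theta_0)\big].$$
Balance gives $F'=\mu\theta$. Each $F_n'$ has Lipschitz constant at most $(1-\eta+O(\xi))L\le L$. Wherever $\psi(\theta-\theta_0)\ne0$, we have $R\ge R_0/2$, so $L|\psi|\le\eta R$. The weighted standard deviation of the $F_n'$ is thus at most $(1-\eta)(1+\eta)R\le R$. This is Assumption 3.

The initial gradients at $\theta_0$ are $g_n=b+(1-\eta)\omega_nc_nR_0$, where $b=O(\xi R_0)$. As in Lemma 1,
$$\theta_{n,k}-\theta_0=-ksg_n(1+O(\xi)).$$
All local iterates therefore stay within $\varrho$ of $\theta_0$. On that interval, the secant slopes of $F_n'$ equal $((1-\eta)\omega_n+O(\xi))L$. Hence
$$G_n(\theta_0)=g_n-\frac{z_n}2\big((1-\eta)\omega_n+O(\xi)\big)g_n.$$
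Averaging, with $\sum_np_nz_nc_n=\|z\|_{\mathbf p}$, gives
$$\bar G(\theta_0)=b-\big((1-\eta)^2+O(\xi)\big)\frac{\|z\|_{\mathbf p}}2R_0.$$
By (15), this is negative for small $\xi$. Since $f(\theta_0)=b^2/(2\mu)$, the proof is complete. ∎
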